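\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDRa}{\mathrm{FDR}^*_{\mathrm{attack}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Counting Proof of the FDR Bound for Conformal Novelty Detection under Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhang, Pournaderi, Clifford, Xiang and Varshney on the false discovery rate (FDR) of AdaDetect when a fixed set of null test samples is attacked. We swap one unattacked null with each calibration sample in turn. Among the swaps that lead to its rejection, the one giving it the lowest score has the largest $p$-value and the fewest rejections, and the bound follows by counting. The argument needs no conditional distributions, auxiliary $p$-values or thresholds, positive dependence theorem, or martingale, and it quotes no earlier result. It allows arbitrary ties when they are counted conservatively. With no attack, it also proves the usual FDR guarantee for conformal $p$-values.
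\end{abstract}

\section{Introduction}

Suppose that a user holds a sample of \emph{typical} observations and must flag the \emph{novel} ones in a large test batch. A standard solution ranks the score of each test sample among calibration scores and passes the resulting conformal $p$-values~\cite{vovk,bates} to the Benjamini--Hochberg (BH) procedure~\cite{bh}. AdaDetect~\cite{marandon} does this with a score learned partly from the test batch, and it controls the false discovery rate (FDR) when the null samples are exchangeable.

Zhang et al.~\cite{zhang} studied what remains of this guarantee when an attacker rewrites some null test samples before the score is learned. With $m$ tests at level $\alpha$, their main theorem charges $\alpha/m$ to each unattacked null, and the expected reciprocal of the number of rejections to each attacked one. Their proof establishes conditional exchangeability for the contaminated data and then for the scores. It continues with the leave-one-out analysis of~\cite{marandon}, from which it imports two technical results. We ask two questions about this argument.

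\emph{How much symmetry has to survive the attack?} It is enough that swapping an unattacked null score with a calibration score preserves the law of the score vector. This holds because the swap commutes with attacking, training and scoring.

\emph{How much has to be known about BH?} Two facts suffice, and both are visible in its definition. A rejected $p$-value is at most $\alpha/m$ times the number of rejections, and lowering $p$-values cannot reduce that number.

\subsection{Contributions and Outline}

Our contribution is a proof; the bound itself is due to~\cite{zhang}. Section~\ref{sec:background} recalls AdaDetect and Section~\ref{sec:oracle} recalls the attack. Section~\ref{sec:analysis} states the theorem and proves one short lemma for each question above. The main step is Lemma~\ref{lem:count}, a deterministic inequality valid for every real vector. Appendix~\ref{app:thm} adds up the resulting bounds. Appendix~\ref{app:ties} treats the convention for ties, on which the statement in~\cite{zhang} needs a proviso. Appendix~\ref{app:compare} compares the proof with existing ones.

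\subsection{Related Works}

\noindent{\bf FDR control with conformal $p$-values.}
Without an attacker, the guarantee has been proved by martingales~\cite{weinstein,mary}, by positive regression dependence (PRDS)~\cite{bates,marandon,abb} combined with the theorem of Benjamini and Yekutieli~\cite{by}, by a leave-one-out identity~\cite{marandon}, and through $e$-values~\cite{bashari,leeren,lpr}. Recent extensions also use modified $p$-values~\cite{gao} or PRDS~\cite{deng}. Conservative treatment of ties is known as well; see, for example, \cite{choi} for a fixed score and independent samples.

\noindent{\bf Origins of the ideas used here.}
Separating attacked from unattacked nulls, and matching the invariance of the attack with that of the learner, are ideas of~\cite{zhang}. Averaging over swaps of a test point with calibration points is a standard conformal device; see~\cite{beyond}. The two facts about BH are the self-consistency and monotonicity conditions of Blanchard and Roquain~\cite{br}. The closest earlier argument is their Lemma~3.2(i), which bounds $\E[\ind\{U\le cV\}/V]$ by $c$ when $V$ is a nonincreasing function of a super-uniform variable $U$. They apply it to independent $p$-values, and our choice of an extreme swap is a finite version of it. The monotone effect of a swap on all the $p$-values is the mechanism behind the PRDS results of~\cite{bates,marandon}. What we add is to combine these ideas directly on the swapped score vectors, which makes the intermediate distributional results unnecessary.

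\section{Background}\label{sec:background}

We keep the setting of~\cite{zhang} and write $[a:b]=\{a,\dots,b\}$. The data are $Z=(Z_1,\dots,Z_{n+m})$. The first $n$ samples are nulls, and test $i\in[1:m]$ concerns $Z_{n+i}$. The test indices split into a set $\Hc_0$ of $m_0$ nulls and a set $\Hc_1$ of $m_1=m-m_0$ non-nulls. A procedure making $R$ rejections, $V$ of them in $\Hc_0$, has $\mathrm{FDR}=\E[V/(R\vee1)]$. All maps below are measurable.

\begin{assumption}\label{ass:exch}
Given $(Z_{n+i}:i\in\Hc_1)$, the null samples $(Z_1,\dots,Z_n,Z_{n+i}:i\in\Hc_0)$ are exchangeable.
\end{assumption}

We use only one consequence: swapping two null samples does not change the law of $Z$.

\subsection{The AdaDetect Scheme}

Fix $\alpha\in(0,1)$ and $0\le k<n$. The positions $[k+1:n]$ are used for calibration, and we put $L=n-k+1$.

\textbf{Step 1: Training.} The user learns a real-valued function $s(\cdot\,;Z)$ that ignores the order of the last $n+m-k$ samples. That is, for every data vector $z$ and every permutation $\pi$ of $[k+1:n+m]$,
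\begin{equation}\label{eq:score}
s(\cdot\,;z_1,\dots,z_k,z_{\pi(k+1)},\dots,z_{\pi(n+m)})=s(\cdot\,;z).
\end{equation}

\textbf{Step 2: Scoring.} Evaluating this function at the calibration and test samples gives a vector $x=(x_{k+1},\dots,x_{n+m})$. Large scores suggest novelty.

\textbf{Step 3: Ranking.} The conformal $p$-values are
\begin{equation}\label{eq:p}
p_t(x)=\frac1L\Bigl(1+\sum_{c=k+1}^n\ind\{x_c\ge x_{n+t}\}\Bigr),\qquad t\in[1:m].
\end{equation}

\textbf{Step 4: Testing.} BH computes
\begin{equation}\label{eq:bh}
R(x)=\max\bigl\{r\in[0:m]:\ p_t(x)\le\alpha r/m\ \text{ for at least $r$ indices $t$}\bigr\}
\end{equation}
and rejects test $t$ when $p_t(x)\le\alpha R(x)/m$. It makes exactly $R(x)$ rejections, since a larger count would itself qualify in~\eqref{eq:bh}. Lowering $p$-values keeps every qualifying $r$ qualified, so it cannot decrease $R$.

\begin{remark}\label{rem:ties}
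In~\cite{marandon,zhang}, formula~\eqref{eq:p} is written with $>$ in place of $\ge$; we call these the \emph{strict} $p$-values. The two versions agree under the no-ties assumption of~\cite{marandon}. That assumption is not restated in~\cite{zhang}, but the bound for strict $p$-values is false without some condition on ties (Appendix~\ref{app:ties}). Theorem~\ref{thm:main} covers both versions.
\end{remark}

\section{The FDR under a Worst-case Attack}

\subsection{Oracle Setting}\label{sec:oracle}

The attacker of~\cite{zhang} knows the data, the true labels and the user's algorithm.

\textbf{Step 1: Targets.} A nonrandom set $\Ac\subseteq\Hc_0$ of size $m_a$ is chosen.

\textbf{Step 2: Perturbation.} For $a\in\Ac$, the sample $Z_{n+a}$ is replaced by
\begin{equation}\label{eq:attack}
\Zt_{n+a}=f_{\mathrm{attack}}\bigl(Z_{n+a};\ \{Z_1,\dots,Z_n,Z_{n+t}:t\in\Hc_0\setminus\Ac\},\ (Z_{n+t}:t\in\Ac\cup\Hc_1)\bigr).
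\end{equation}
The function $f_{\mathrm{attack}}$ ignores the order of the samples in braces and is otherwise arbitrary. At all other positions, $\Zt_j=Z_j$.

\textbf{Step 3: Detection.} The user runs AdaDetect on $\Zt$, including the training step. The learned function is $\tilde s=s(\cdot\,;\Zt)$, the score vector is $S=(\tilde s(\Zt_j):j\in[k+1:n+m])$, and the number of rejections is $\Rt(m_a)=R(S)$. The FDR of this run, measured against the original $\Hc_0$, is denoted by $\FDRa$.

\subsection{Analysis}\label{sec:analysis}

The following is Theorem~1 of~\cite{zhang}, with the treatment of ties made explicit.

\begin{theorem}\label{thm:main}
Let $\Ac\subseteq\Hc_0$ be fixed with $|\Ac|=m_a$. If Assumption~\ref{ass:exch} and the invariance properties~\eqref{eq:score} and~\eqref{eq:attack} hold, then
\begin{equation}\label{eq:main}
\FDRa\le\frac{m_0-m_a}{m}\,\alpha+m_a\,\E\left[\frac1{\Rt(m_a)\vee1}\right].
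\end{equation}
In particular, $\FDRa\le\alpha$ whenever
\begin{equation}\label{eq:h}
h(m_a):=m_a\left(\E\left[\frac1{\Rt(m_a)\vee1}\right]-\frac\alpha m\right)\le\frac{m_1}{m}\,\alpha .
\end{equation}
The same conclusions hold for the strict $p$-values if, almost surely, no unattacked null test score equals a calibration score.
\end{theorem}

We bound the contribution of one test at a time. Fix a test $i$, and write its share of the rejections as
\[
\phi_i(x)=\frac{\ind\{\text{test $i$ is rejected at }x\}}{R(x)\vee1}.
\]
Let $B=[k+1:n]\cup\{n+i\}$, so that $|B|=L$. For $j\in B$, a superscript $(j)$ on a data vector or a score vector means that its entries at positions $j$ and $n+i$ are swapped. For $j=n+i$ nothing moves.

The first lemma shows that the $L$ variables $\phi_i(S^{(j)})$ all have the same mean as $\phi_i(S)$. The second shows that their sum never exceeds $L\alpha/m$. The theorem then follows at once (Appendix~\ref{app:thm}).

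\begin{lemma}\label{lem:swap}
In the setting of Theorem~\ref{thm:main}, if $i\in\Hc_0\setminus\Ac$ and $j\in B$, then $S^{(j)}\overset{d}{=}S$.
\end{lemma}

\begin{proof}
Run the attack and the detector on $Z^{(j)}$ instead of $Z$. Both swapped samples lie inside the braces in~\eqref{eq:attack}, so the attack produces the same outputs, and the contaminated data are $\Zt^{(j)}$. By~\eqref{eq:score} the learned function is still $\tilde s$, so the score vector is $S^{(j)}$. Since $Z^{(j)}\overset{d}{=}Z$ by Assumption~\ref{ass:exch}, we get $S^{(j)}\overset{d}{=}S$.
\end{proof}

\begin{lemma}\label{lem:count}
For every test $i$ and every real vector $x=(x_{k+1},\dots,x_{n+m})$,
\[
\sum_{j\in B}\phi_i(x^{(j)})\le\frac{L\alpha}{m}.
\]
\end{lemma}

\begin{proof}
Let $J$ be the set of $j\in B$ such that test $i$ is rejected at $x^{(j)}$. If $J$ is empty, the sum is zero. Otherwise choose $b\in J$ with $x_b$ smallest. Every $j\in J$ has $x_j\ge x_b$, and test $i$ is rejected at $x^{(b)}$, so
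\begin{equation}\label{eq:count}
\frac{|J|}{L}\le\frac{|\{j\in B:x_j\ge x_b\}|}{L}=p_i(x^{(b)})\le\frac{\alpha}{m}\,R(x^{(b)}).
\end{equation}
Now let $j\in J\setminus\{b\}$. Up to the order of the calibration scores, passing from $x^{(b)}$ to $x^{(j)}$ raises one test score from $x_b$ to $x_j$ and lowers one calibration score from $x_j$ to $x_b$. Neither change increases any $p$-value in~\eqref{eq:p}, so $R(x^{(j)})\ge R(x^{(b)})$. Hence
\[
\sum_{j\in B}\phi_i(x^{(j)})=\sum_{j\in J}\frac1{R(x^{(j)})}\le\frac{|J|}{R(x^{(b)})}\le\frac{L\alpha}{m}.\qedhere
\]
\end{proof}

\begin{remark}
Randomized attacks and learners are covered if their random seed is independent of $Z$ and \eqref{eq:score} and~\eqref{eq:attack} hold for each value of the seed. One uses the same seed for both runs in the proof of Lemma~\ref{lem:swap}.
\end{remark}

\section{Discussion}

The attacker appears only in Lemma~\ref{lem:swap}, and BH appears only in Lemma~\ref{lem:count}. This separation shows how far the argument reaches.

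{\bf Other detectors.} Lemma~\ref{lem:count}, and hence the theorem, holds for any rule based on the $p$-values~\eqref{eq:p} whose rejection count $R$ is nonincreasing in each $p$-value and which rejects test $t$ only if $p_t\le\alpha R/m$. The linear step-down procedure is an example. A score trained on $Z_1,\dots,Z_k$ alone satisfies~\eqref{eq:score}, so the theorem also applies to the marginal $p$-values of Bates et al.~\cite{bates}. Taking $\Ac=\emptyset$ gives the familiar bound $m_0\alpha/m$ for both their method and AdaDetect.

{\bf Targets chosen from the data.} An attacker who selects $\Ac$ after seeing the $p$-values can treat calibration and test nulls differently, and Lemma~\ref{lem:swap} may then fail. Such attacks, including the surrogate scheme of~\cite{zhang}, lie outside Theorem~1 of that paper, and we make no claim about them. Lemma~\ref{lem:count} remains valid for them, so a bound on the loss of swap symmetry would be a natural next step.

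\begin{thebibliography}{99}

\bibitem{vovk} V. Vovk, A. Gammerman, and G. Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{bates} S. Bates, E. Cand\`es, L. Lei, Y. Romano, and M. Sesia, ``Testing for outliers with conformal p-values,'' \emph{Ann. Statist.}, vol.~51, no.~1, pp.~149--178, 2023.

\bibitem{bh} Y. Benjamini and Y. Hochberg, ``Controlling the false discovery rate: A practical and powerful approach to multiple testing,'' \emph{J. Roy. Statist. Soc. B}, vol.~57, no.~1, pp.~289--300, 1995.

\bibitem{marandon} A. Marandon, L. Lei, D. Mary, and E. Roquain, ``Adaptive novelty detection with false discovery rate guarantee,'' \emph{Ann. Statist.}, vol.~52, no.~1, pp.~157--183, 2024. Theorems~3.3 and~3.4 are numbered as in arXiv:2208.06685.

\bibitem{zhang} D. Zhang, M. Pournaderi, H. M. Clifford, Y. Xiang, and P. K. Varshney, ``On the adversarial robustness of learning-based conformal novelty detection,'' arXiv:2510.00463, 2025.

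\bibitem{weinstein} A. Weinstein, R. Barber, and E. Cand\`es, ``A power and prediction analysis for knockoffs with lasso statistics,'' arXiv:1712.06465, 2017.

\bibitem{mary} D. Mary and E. Roquain, ``Semi-supervised multiple testing,'' \emph{Electron. J. Statist.}, vol.~16, no.~2, pp.~4926--4981, 2022.

\bibitem{abb} A. N. Angelopoulos, R. F. Barber, and S. Bates, \emph{Theoretical Foundations of Conformal Prediction}, arXiv:2411.11824, 2024.

\bibitem{by} Y. Benjamini and D. Yekutieli, ``The control of the false discovery rate in multiple testing under dependency,'' \emph{Ann. Statist.}, vol.~29, no.~4, pp.~1165--1188, 2001.

\bibitem{bashari} M. Bashari, A. Epstein, Y. Romano, and M. Sesia, ``Derandomized novelty detection with FDR control via conformal e-values,'' in \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{leeren} J. Lee and Z. Ren, ``Boosting e-BH via conditional calibration,'' arXiv:2404.17562, 2024.

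\bibitem{lpr} J. Lee, I. Popov, and Z. Ren, ``Full conformal novelty detection,'' arXiv:2501.02703, version of October 2026.

\bibitem{gao} Z. Gao and E. Roquain, ``On min-Storey estimators for multiple testing and conformal novelty detection,'' arXiv:2603.17984, 2026.

\bibitem{deng} M. Deng and Y. Fu, ``Smoothed conformal testing with small calibration sets,'' arXiv:2611.27315, 2026.

\bibitem{choi} S. Choi, ``Conformal selection under prevalence shift: FDR bounds and finite calibration,'' arXiv:2606.22336, 2026.

\bibitem{beyond} R. F. Barber, E. J. Cand\`es, A. Ramdas, and R. J. Tibshirani, ``Conformal prediction beyond exchangeability,'' \emph{Ann. Statist.}, vol.~51, no.~2, pp.~816--845, 2023.

\bibitem{br} G. Blanchard and E. Roquain, ``Two simple sufficient conditions for FDR control,'' \emph{Electron. J. Statist.}, vol.~2, pp.~963--992, 2008.

\end{thebibliography}

\appendices

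\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
For $i\in\Hc_0\setminus\Ac$, Lemmas~\ref{lem:swap} and~\ref{lem:count} give
\[
\E[\phi_i(S)]=\frac1L\,\E\Bigl[\sum_{j\in B}\phi_i(S^{(j)})\Bigr]\le\frac\alpha m .
\]
For $i\in\Ac$, we have $\phi_i(S)\le1/(\Rt(m_a)\vee1)$ by definition. Since $\FDRa=\sum_{i\in\Hc_0}\E[\phi_i(S)]$, this proves~\eqref{eq:main}. The right side of~\eqref{eq:main} equals $m_0\alpha/m+h(m_a)$, which is at most $\alpha$ under~\eqref{eq:h}. The statement on strict $p$-values is checked in Appendix~\ref{app:ties}.
\end{proof}

\section{Strict $p$-values and Ties}\label{app:ties}

\noindent{\bf The last statement of Theorem~\ref{thm:main}.}
If there are no ties at all, the two kinds of $p$-values coincide and nothing is left to prove. The theorem asks for less, since attacked and non-null scores may tie with anything.

Fix $i\in\Hc_0\setminus\Ac$. By hypothesis, the entry of $S$ at position $n+i$ almost surely differs from its other entries in $B$. By Lemma~\ref{lem:swap} the same is true of each $S^{(j)}$, so the scores $(S_j:j\in B)$ are almost surely distinct. For such a vector, \eqref{eq:count} also holds for the strict $p$-value. The remaining step of Lemma~\ref{lem:count} uses only that raising a test score or lowering a calibration score increases no $p$-value, which is true of strict $p$-values too. Thus the inequality of Lemma~\ref{lem:count} holds almost surely at $x=S$, and Appendix~\ref{app:thm} applies unchanged.

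\smallskip
\noindent{\bf Why a condition is needed.}
Take a constant score function, $L>1/\alpha$, and any attack with $m_a<m_0$. Property~\eqref{eq:score} holds. Every strict $p$-value equals $1/L<\alpha$, so all $m$ tests are rejected and the FDR is $m_0/m$. The right side of~\eqref{eq:main} is $\bigl(\alpha(m_0-m_a)+m_a\bigr)/m$, which is smaller.

\section{Comparison with Existing Proofs}\label{app:compare}

One could obtain Theorem~\ref{thm:main} by checking that symmetry survives the attack, relabeling the attacked samples as non-nulls, and quoting an FDR theorem for conformal $p$-values. This moves the work into the quoted theorem. We therefore compare Lemma~\ref{lem:count} with what each known route needs \emph{after} symmetry of the scores has been established.

\smallskip
\noindent{\bf Leave-one-out} (\cite[Theorem~3.4]{marandon}, followed in~\cite{zhang}). This route constructs an auxiliary $p$-value vector, compares it with the true one, and proves that the two BH counts agree when test $i$ is rejected. It also proves that the rank of the test score is uniform and independent of the information that determines the auxiliary count. These last two facts are the results that~\cite{zhang} imports as Lemma~D.6 and Theorem~A.1 of~\cite{marandon}.

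\smallskip
\noindent{\bf Positive dependence} (\cite{bates}, \cite[Theorem~3.3]{marandon}, \cite[Theorem~10.4]{abb}). This route proves super-uniformity, establishes PRDS by analyzing the law of all the $p$-values given one of them, and then needs the theorem of~\cite{by}.

\smallskip
\noindent{\bf Martingales} (\cite{weinstein,mary}). This route rewrites BH as a stopping rule for a score threshold. It builds a filtration, verifies a supermartingale property for a ratio of counts, and applies optional stopping.

\smallskip
\noindent{\bf $e$-values} (\cite{leeren}, \cite[Theorem~1]{lpr}). This route also rewrites BH through a score threshold, and identifies it with the e-BH procedure. To validate the $e$-values, it introduces a second threshold that is symmetric in the scores indexed by $B$, and proves that the two thresholds agree on the rejection event.

\smallskip
Lemma~\ref{lem:count} runs BH as defined, on rearrangements of the given vector. It replaces each of these constructions by the count~\eqref{eq:count} and the inequality $R(x^{(j)})\ge R(x^{(b)})$. The longer routes do give more information, such as the exact FDR formula of~\cite{marandon} or the PRDS property itself, but Theorem~\ref{thm:main} does not require it.

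\end{document}
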